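\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,fullpage,algorithm,hyperref}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\teps}{\tilde{\eps}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ber}{\mathrm{Ber}}

\title{The Price of Ex-Post Black-Box Tuning at a Single R\'enyi Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under pure differential privacy (DP), one can select the best output of several mechanisms with budgets $\eps_i$ and pay only $2\eps_i+\eps'$, where $i$ is the winner. In this result of Ghazi et al.\ (2025), both $\eps'$ and the failure probability $\beta$ can be arbitrarily small. Their R\'enyi DP version carries extra slack parameters, and they asked whether these can be removed.

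We remove the slack parameters by changing the algorithm's dropping rates. We then show that the pure-DP guarantee nevertheless has no R\'enyi counterpart. Our lower bounds cover all black-box algorithms that make boundedly many runs, rely on privacy at a single order $\alpha$, charge according to the winner's index, and compete with the upper quartile of every mechanism.

When the target quality is known and failure is charged $\eps'<\ln(1/\beta)$, we find the optimal multiplier of $\eps_i$ exactly, allowing an additive constant in the charge and excluding a discrete set of values of $\eps'$. It always exceeds $2$, and for large $\alpha$ it is about $2+2\ln(1/\beta)/(\alpha\eps')$. When the target is unknown, we determine all achievable vectors of charges up to a factor $1+o(1)$, provided that $\ln(1/\beta)$ and every $(\alpha-1)\eps_i$ dominate a logarithmic term. The optimal vectors lie in a one-parameter family, in which a low charge for a cheap mechanism forces a high multiplier on every expensive one.
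\end{abstract}

\section{Introduction}

An analyst who uses differential privacy (DP)~\cite{DMNS06} often knows the accuracy she needs but not the budget that will deliver it. Ex-post DP~\cite{LNRWW17} accommodates her by letting the privacy charge depend on the output. Since private training algorithms such as DP-SGD~\cite{ACG16} are commonly analyzed through R\'enyi DP (RDP)~\cite{Mir17}, the following variant is of particular interest.

\begin{definition}[Ex-post RDP, \cite{GKK25,RKH26}]
Let $\alpha>1$, and let $\teps$ be a nonnegative function of the output. A mechanism $\cM$ is \emph{ex-post $(\alpha,\teps)$-RDP} if, for all neighboring datasets $D\sim D'$,
\[
\sum_o e^{-(\alpha-1)\teps(o)}\,\frac{\Pr[\cM(D)=o]^\alpha}{\Pr[\cM(D')=o]^{\alpha-1}}\le1 .
\]
A constant function $\teps\equiv\eps$ gives ordinary, or \emph{ex-ante}, $(\alpha,\eps)$-RDP.
\end{definition}

\paragraph{Tuning with Ex-Ante Guarantees.}
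Liu and Talwar~\cite{LT19} showed that the best of many runs of a pure-DP mechanism can be released at a constant multiple of its budget, and that a multiple of about $2$ is needed. Papernot and Steinke~\cite{PT22} approached this constant and gave RDP bounds. Their analysis was refined in~\cite{KRW24,XWWW26}. Cohen et al.~\cite{CLNSS23} used a random dropping probability shared by all runs. Talwar~\cite{Tal25} proved that, at constant privacy overhead, the failure probability can fall only polynomially in the number of runs. See~\cite{CHU26} for recent work on the related testing problem.

\paragraph{Tuning with Ex-Post Guarantees.}
Ghazi et al.~\cite{GKK25} allow mechanisms $\cM_1,\dots,\cM_d$ with different budgets $\eps_1,\dots,\eps_d$. Under pure DP, their random dropping algorithm charges $2\eps_i+\eps'$ when $\cM_i$ wins, however large the losers' budgets are. Repeating each $\cM_i$ about $(2/\beta)^{\eps_i/\eps'}$ times lowers the failure probability to $\beta$ and leaves the charge unchanged. Under RDP their charge is
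\begin{equation}\label{eq:old}
(2+\ell_i)\eps_i+(1+\ell_i)\eps'+\frac{\ln(\tau+1)+\sum_{j\ne i}e^{-\eps_j(1+\alpha\ell_i)}}{\alpha-1},
\end{equation}
where $\tau$ is the expected number of runs and the $\ell_i\ge0$ are free slack parameters~\cite[Theorem 13]{GKK25}. They ask whether the $\ell_i$ can be eliminated.

A second gap separates the two results. After the repetitions, the term $\ln(\tau+1)$ in \eqref{eq:old} grows linearly with the largest budget, so every winner pays for the most expensive loser. It is therefore natural to ask which charges are achievable at all, once a failure probability is prescribed.

\subsection{Our Contributions}

We first answer the question about slack parameters. A small change to the dropping rates gives the charge $(2-1/\alpha)\eps_i+\eps'+O(\ln(2d)/(\alpha-1))$ (Theorem~\ref{thm:warm}). With the original rates, no such bound holds (Proposition~\ref{prop:old}).

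Our main results concern all black-box tuners that make a bounded number of runs, know only that $\cM_i$ is $(\alpha,\eps_i)$-RDP, and charge an amount $c_i$ when $\cM_i$ wins. With probability $1-\beta$, the tuner must reach a quality that some mechanism reaches with probability $p$, where $p\le1/4$.

\paragraph{Known Threshold.}
Suppose that the desired quality is given, and that reporting failure is charged $\eps'<\ln(1/\beta)$. Let $N\ge1$ be the integer with
\[
\Big(\frac{\alpha}{\alpha-1}\Big)^N<1+\frac{\ln(1/\beta)}{(\alpha-1)\eps'}<\Big(\frac{\alpha}{\alpha-1}\Big)^{N+1},
\]
which exists outside a discrete set of values of $\eps'$. Then the optimal charge is
\[
c_i=\Big(2-\frac1\alpha\Big)\Big(\frac{\alpha}{\alpha-1}\Big)^N\eps_i\pm O(1),
\]
where the $O(1)$ does not depend on the budgets (Corollary~\ref{cor:threshold}). The same tuner uses the optimal number of runs up to a factor that does not depend on the budgets. Thus the winner need not pay for the losers' budgets, but its multiplier exceeds $2$ and is unbounded as $\eps'\to0$ or $\beta\to0$. The lower bound is explicit. For $\alpha=11$, $\eps'=0.01$ and $\beta=10^{-3}$, a mechanism with budget $1$ must be charged more than $77$, whereas its pure-DP analogue is charged $2.01$.

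\paragraph{Unknown Threshold.}
Here we describe the whole set of achievable vectors $(c_1,\dots,c_d)$. The description is accurate to a factor $1+o(1)$ when $\ln(1/\beta)$ and all $(\alpha-1)\eps_i$ are large compared with $\ln(\alpha d\ln(4/\beta)/p)$ (Theorem~\ref{thm:frontier}). It is simplest when $d$, $p$ and the positive budgets are fixed, $\beta=e^{-r\alpha}$, and $\alpha\to\infty$. A vector is then achievable in the limit if and only if, for a \emph{common} $s>1$,
\begin{equation}\label{eq:limit}
c_i\ \ge\ \max\Big\{2s\,\eps_i,\ (s+1)\eps_i+\frac{r}{s-1}\Big\}\qquad\text{for all }i .
\end{equation}
Mechanism $i$ does best at $s=1+\sqrt{r/\eps_i}$, so mechanisms with different budgets are in conflict. For example, take $\eps_1=0.01$, $\eps_2=1$ and $r=0.04$. The best individual charges are $0.06$ and $2.4$. But $c_1=0.06$ forces $c_2\ge6$, and $c_2=2.4$ forces $c_1\ge0.222$.

\paragraph{Techniques.}
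If an outcome is cheap, its probability can rise only slowly as records are changed. Meanwhile, RDP allows the success probability of an expensive mechanism to fall doubly exponentially. The tuner is therefore forced to find extremely rare successes, and RDP offers little protection on rare events. Our algorithms follow the same doubly exponential schedule when choosing how many runs to make.

Several ingredients come from earlier work. Shifting a shared random level is the method of~\cite{CLNSS23,GKK25}. Writing the output law as a base probability times a weight, and using rare events to show that an RDP analysis is tight, follow~\cite{PT22}. Chains of neighboring instances appear in the lower bounds of~\cite{LT19,Tal25}. The Ramsey reduction to comparison-based algorithms is classical~\cite{MSM85}, and Ramsey arguments were used for privacy in~\cite{ALMM19}. To our knowledge, no lower bound for ex-post RDP tuning was previously known.

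\section{Preliminaries}

\paragraph{R\'enyi Notation.}
Fix $\alpha>1$, and put $\lambda=\alpha-1$ and $\kappa=\alpha/\lambda$. Note that $1/\kappa=1-1/\alpha$ and $\kappa^\lambda\le e$. Let
\[
R(a,a')=a^\alpha/(a')^{\lambda},
\]
with $R(0,a')=0$, and $R(a,0)=\infty$ for $a>0$. For distributions, let $R(P,P')=\sum_oR(P(o),P'(o))$. Thus $(\alpha,\eps)$-RDP means $R(\cM(D),\cM(D'))\le e^{\lambda\eps}$.

The function $R$ increases in $a$ and decreases in $a'$. It is multiplicative, convex, lower semicontinuous and homogeneous of degree one, and hence subadditive. The weighted AM--GM inequality gives
\begin{equation}\label{eq:young}
a\le a'/\kappa+R(a,a')/\alpha .
\end{equation}
The bound $R(a,a')\le e^z$ is equivalent to $ae^{-z}\le(a'e^{-z})^{1/\kappa}$. Therefore
\begin{equation}\label{eq:chain}
R(a_k,a_{k-1})\le e^z\ \text{ for }k=1,\dots,n\qquad\Longrightarrow\qquad a_n\le e^{z(1-\kappa^{-n})}\,a_0^{\kappa^{-n}} .
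\end{equation}

\paragraph{Tuning Problem.}
The parameters are $\alpha$, budgets $\eps_1,\dots,\eps_d\ge0$, and probabilities $p\in(0,1/4]$ and $\beta\in(0,1)$. We write $b=\ln(1/\beta)$. The mechanisms $\cM_i$ output nonnegative integers, and larger is better. (Our algorithms work for any countable totally ordered set.)

A \emph{black-box algorithm} accesses $D$ only through independent runs of the $\cM_i(D)$, possibly chosen adaptively. It runs $\cM_i$ at most $T_i$ times, where $T_i$ is finite and depends only on the parameters. It returns either $\perp$ or a pair $(o,i)$ such that some run of $\cM_i$ produced $o$. It \emph{has charges} $c_1,\dots,c_d,c_\perp\ge0$ if, whenever each $\cM_i$ is $(\alpha,\eps_i)$-RDP, it is ex-post $(\alpha,\teps)$-RDP with $\teps(o,i)=c_i$ and $\teps(\perp)=c_\perp$.

\begin{definition}[Tuners]
Call $o^*$ \emph{attainable} if $\Pr[\cM_i(D)\ge o^*]\ge p$ for some $i$.
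\begin{itemize}
\item A \emph{tuner} is a black-box algorithm that, for each attainable $o^*$, returns a pair with $o\ge o^*$ with probability at least $1-\beta$.
\item A \emph{threshold tuner} is a black-box algorithm that is given $o^*\ge1$ and never returns a pair with $o<o^*$. If $o^*$ is attainable, it returns $\perp$ with probability at most $\beta$.
\end{itemize}
\end{definition}

These correspond to Algorithms 3 and 2 of~\cite{GKK25}, with the utility guarantee of their Theorem 12. In privacy proofs we fix $D\sim D'$. We write $\cQ_i$ and $\cA$ for the laws of $\cM_i$ and of the algorithm on $D$, and add primes for the corresponding quantities on $D'$.

\paragraph{The Optimal Charges.}
Let $\Lambda_0=1$, and $\Lambda_k=\kappa^k+\kappa^{k-1}=(2-1/\alpha)\kappa^k$ for $k\ge1$. These multipliers arise from the following identities. If $\mu_k=\exp(\kappa^kx-y)$ for $k\ge0$ and $\mu_{-1}=\mu_0$, then
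\begin{equation}\label{eq:ladder}
R(\mu_{k-1},\mu_k)=e^{-y}\quad(k\ge1),\qquad R(\mu_k,\mu_{k-1})=e^{\Lambda_kx-y}\quad(k\ge0).
\end{equation}
For an integer $N\ge0$, define
\begin{align*}
B_N(c,\eps)&=\sum_{k=0}^N\kappa^k(c-\Lambda_k\eps)=\lambda\big[(\kappa^{N+1}-1)c-(\kappa^{2N+1}-1)\eps\big],\\
\Phi_N(\eps,b)&=\max\Big\{\Lambda_N\eps,\ \frac{(\kappa^{2N+1}-1)\eps+b/\lambda}{\kappa^{N+1}-1}\Big\}.
\end{align*}
Then
\begin{equation}\label{eq:phi}
c\ge\Phi_N(\eps,b)\quad\Longleftrightarrow\quad c\ge\Lambda_N\eps\ \text{ and }\ B_N(c,\eps)\ge b .
\end{equation}
The function $\Phi_N$ is nondecreasing and homogeneous of degree one in $(\eps,b)$. Both of its terms have slope at least $\kappa^N$ in $\eps$.

\section{Warm-Up: Random Dropping without Slack Parameters}

\emph{Random dropping with rates $\rho_1,\dots,\rho_d$} draws $X$ from the exponential distribution with rate $\eps'>0$. It runs each $\cM_j$ independently with probability $e^{-\rho_jX}$ and returns the lexicographically largest pair $(o,j)$, or $\perp$ if nothing was run. Let $\tau_j=\E[e^{-\rho_jX}]$ and $\tau=\sum_j\tau_j\le d$. The bound \eqref{eq:old} is for $\rho_j=\eps_j$.

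\begin{theorem}[No slack parameters]\label{thm:warm}
Random dropping with rates $\rho_j=(\lambda\eps_j+\ln d)/\alpha$ has charges
\[
c_i=\Big(2-\frac1\alpha\Big)\eps_i+\eps'+\frac{\ln d}{\alpha}+\frac{1+\ln(\tau+1)}{\alpha-1},\qquad c_\perp=\frac{\ln(\tau+1)}{\alpha-1}.
\]
\end{theorem}

The proof compares the probabilities, on $D$ and on $D'$, that an output is not beaten. The next lemma shows that this comparison loses very little if runs are kept somewhat less often on $D'$. All our algorithms rely on it.

\begin{lemma}\label{lem:compare}
For each $t$ in a finite set, let $q_t,q'_t$ be the probabilities of an event under an $(\alpha,\eps_t)$-RDP mechanism on $D,D'$, and let $r_t,r'_t\in(0,1]$. If $\sum_te^{\lambda\eps_t}R(r'_t,r_t)\le\nu\le1$, then
\[
\prod_t(1-r'_tq'_t)\ge(1-\nu/\alpha)\prod_t(1-r_tq_t).
\]
\end{lemma}
\begin{proof}
Let $\delta_t=e^{\lambda\eps_t}R(r'_t,r_t)/\alpha\le1/\alpha$. Since $R(q'_t,q_t)\le e^{\lambda\eps_t}$, inequality \eqref{eq:young} gives
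\[
r'_tq'_t\le r_tq_t/\kappa+\delta_t\le(1-\delta_t)r_tq_t+\delta_t .
\]
Hence $1-r'_tq'_t\ge(1-\delta_t)(1-r_tq_t)$. Multiply over $t$ and use $\prod_t(1-\delta_t)\ge1-\sum_t\delta_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:warm}]
Fix $(o,i)$, and let $q_j$ be the probability that a run of $\cM_j(D)$ beats it. Then $\cA(o,i)=\cQ_i(o)\,w$, where
\[
w=\E\Big[e^{-\rho_iX}\prod_{j\ne i}(1-e^{-\rho_jX}q_j)\Big]\le\tau_i .
\]
We have $R(e^{-\rho_j(X+1)},e^{-\rho_jX})\le e^{-\alpha\rho_j}=e^{-\lambda\eps_j}/d$. In the expression for $w'$, restrict to $X\ge1$, shift $X$ by one, and apply Lemma~\ref{lem:compare} with $\nu=1$. This gives $w'\ge e^{-\eps'-\rho_i}w/\kappa$. Therefore
\[
\sum_oR(\cA(o,i),\cA'(o,i))\le e^{\lambda\eps_i}\cdot\tau_i\,e^{\lambda(\eps'+\rho_i)+1}=\frac{\tau_i}{\tau+1}\,e^{\lambda c_i}.
\]
The probability of $\perp$ does not depend on the data, so $\perp$ contributes at most $1/(\tau+1)$ to the ex-post RDP sum. The total is at most $1$.
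\end{proof}

The change of rates is necessary. With the original rates, mechanisms with very small budgets are almost never dropped, and together they leak a great deal.

\begin{proposition}\label{prop:old}
Fix $\alpha$ and $\eps'$. For large $d$, there are budgets with $\eps_1=0$ and all $\eps_j\le1$ for which random dropping with rates $\rho_j=\eps_j$ requires $c_1\ge d^{\Omega(1)}$.
\end{proposition}
\begin{proof}
Let $\eps=d^{-1/(2\kappa)}$, $q=1/d$ and $q'=(\lambda\eps)^{1/\alpha}d^{-1/\kappa}$. Then $q'=o(\eps)$ and $dq'=(\lambda\eps d)^{1/\alpha}\ge d^{\Omega(1)}$. Let $\cM_1$ always output $1$. Every other mechanism has budget $\eps$. It outputs $2$ with probability $q$ on $D$ and $q'$ on $D'$, and outputs $0$ otherwise. For large $d$ it is $(\alpha,\eps)$-RDP, because
\[
R(\Ber(q'),\Ber(q))\le\lambda\eps+1,\qquad R(\Ber(q),\Ber(q'))\le(1-q')^{-\lambda}.
\]
Now $\cA(1,1)\ge(1-q)^{d-1}\ge1/e$. Splitting at $X=1/\eps$ gives
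\[
\cA'(1,1)\le e^{-\eps'/\eps}+(1-q'/e)^{d-1}\le\exp(-d^{\Omega(1)}).
\]
The claim follows from $R(\cA(1,1),\cA'(1,1))\le e^{\lambda c_1}$.
\end{proof}

\section{Ex-Post Tuning with a Utility Guarantee}\label{sec:upper}

Theorem~\ref{thm:warm} still charges every winner for the total number of runs. To avoid this, we give each mechanism its own sequence of run counts. Given a top level $n\ge0$, a base count $\mu\ge1$ and $\nu\in(0,1]$, set
\[
y_i=\lambda\eps_i+\ln(d/\nu),\qquad x_i=y_i+\ln\mu,\qquad \mu_{i,k}=\exp(\kappa^kx_i-y_i)\quad(0\le k\le n),
\]
and $\mu_{i,-1}=\mu_{i,0}=\mu$.

A \emph{contest at level $k\ge0$} takes $\lceil\mu_{i,n}\rceil$ copies of each $\cM_i$ and runs each copy independently with probability $\mu_{i,k}/\lceil\mu_{i,n}\rceil$. The largest output wins, with ties broken by a fixed order on the copies. If $o^*$ is attainable, then except with probability $e^{-p\mu}$ there is a winner of value at least $o^*$.

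The winner is $(o,i)$ with probability $\cQ_i(o)\mu_{i,k}a_k$. Here $a_k=a_k(o,i)$ is the probability that no other copy beats a copy of $\cM_i$ with output $o$, averaged over the copies of $\cM_i$. Put $a_{-1}=1$. For $k\ge1$, \eqref{eq:ladder} gives $\sum_je^{\lambda\eps_j}R(\mu_{j,k-1},\mu_{j,k})=\nu$. So Lemma~\ref{lem:compare}, applied to the copies, yields
\begin{equation}\label{eq:shift}
a'_{k-1}\ge(1-\nu/\alpha)\,a_k\ge a_k/\kappa .
\end{equation}
This also holds trivially for $k=0$.

Our algorithms mix contests with \emph{blind picks}, which return a single run without comparing it to any other. The next lemma bounds the privacy cost of such a mixture.

\begin{lemma}\label{lem:weights}
Let $h_{-1},\dots,h_n>0$ be independent of the data, and let $w=\alpha h_{-1}+\sum_{k=0}^nh_ka_k$. Then
\[
R(w,w')\le e\Big(\alpha h_{-1}+\sum_{k=0}^nR(h_k,h_{k-1})\Big).
\]
\end{lemma}
\begin{proof}
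By \eqref{eq:shift},
\[
w'\ge\lambda h_{-1}+\sum_{k=0}^nh_{k-1}a'_{k-1}\ge\frac1\kappa\Big(\alpha h_{-1}+\sum_{k=0}^nh_{k-1}a_k\Big).
\]
Now use subadditivity of $R$, together with $\kappa^\lambda\le e$ and $a_k\le1$.
\end{proof}

\subsection{Known Threshold}

\begin{theorem}[Threshold upper bound]\label{thm:thr-upper}
Suppose that $\lambda\eps'(\kappa^{N+1}-1)>b$. There is a threshold tuner with
\[
c_\perp=\eps',\qquad c_i=\Lambda_N\eps_i+C,\qquad \ln T_i\le\lambda(\kappa^N-1)\eps_i+C,
\]
where $C$ depends only on $\alpha,\beta,p,d,\eps'$ and $N$.
\end{theorem}

We choose a random level whose distribution function rises about as fast as the charge $\eps'$ allows.

\begin{proof}
Choose $\eps_0<\eps'$ that still satisfies the hypothesis. Let $g_N=1$, and $g_{k-1}=g_k^\kappa e^{-\eps_0}$ for $k=N,\dots,0$. Then $R(g_k,g_{k-1})=e^{\lambda\eps_0}$, and $g_{-1}=\exp(-\lambda\eps_0(\kappa^{N+1}-1))<\beta$.

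Take $n=N$. With probability $\nu$, the algorithm makes a blind pick from a uniformly random mechanism. Otherwise it draws $k\in\{-1,\dots,N\}$ with distribution function $g$, and holds a contest at level $k$ if $k\ge0$. It returns the resulting pair if there is one with value at least $o^*$, and $\perp$ otherwise. If $o^*$ is attainable, it fails with probability at most $\nu+g_{-1}+e^{-p\mu}$. This is at most $\beta$ for small $\nu$ and large $\mu$.

First consider the output $\perp$. Let $u_k$ be the probability that no run at level $k$ reaches $o^*$, with $u_{-1}=1$. This sequence is nonincreasing, so there is a random $K\in\{-1,\dots,N\}$ with $\Pr[K\ge k]=u_k$. Given that there is no blind pick, $\perp$ has probability
\[
F=g_{-1}+\sum_{k=0}^N(g_k-g_{k-1})u_k=\E[g_K].
\]
As in \eqref{eq:shift}, Lemma~\ref{lem:compare} gives $u'_{k-1}\ge(1-\nu)u_k$. Hence $F'\ge(1-\nu)\E[g_{K-1}]$, where $g_{-2}=g_{-1}$. Moreover, $\cA(\perp)\le(1+\nu/g_{-1})F$ and $\cA'(\perp)\ge(1-\nu)F'$. By convexity of $R$,
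\[
e^{-\lambda\eps'}R(\cA(\perp),\cA'(\perp))\le(1+\nu/g_{-1})^\alpha(1-\nu)^{-2\lambda}e^{\lambda(\eps_0-\eps')}.
\]
For small $\nu$, the right side is a constant below $1$. None of our choices depends on the budgets.

Next consider $(o,i)$ with $o\ge o^*$. Its probability is $\cQ_i(o)w$, with $w$ as in Lemma~\ref{lem:weights} for
\[
h_{-1}=\nu/(\alpha d),\qquad h_k=(1-\nu)(g_k-g_{k-1})\mu_{i,k}.
\]
Every ratio $h_k/\mu_{i,k}$ is a positive constant. By that lemma and \eqref{eq:ladder},
\[
\sum_oR(\cA(o,i),\cA'(o,i))\le O(1)\cdot e^{\lambda\eps_i+\Lambda_Nx_i-y_i}=O(1)\cdot e^{\lambda\Lambda_N\eps_i}.
\]
For large $C$, these $d$ contributions fit in the margin left by $\perp$. Finally, $T_i=\lceil\mu_{i,N}\rceil$.
\end{proof}

\subsection{Unknown Threshold}

For the rest of the paper, let
\[
E=6+\ln\big(\alpha^2d\ln(4/\beta)/p\big).
\]

\begin{theorem}[General upper bound]\label{thm:upper}
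Let $n\ge N\ge0$ be integers, and let $\hat\eps_i=\eps_i+E/\lambda$. There is a tuner with $c_\perp=0$ and
\[
c_i=\max\big\{\Phi_N(\hat\eps_i,b),\ \Lambda_n\hat\eps_i\big\}+\frac{E}{n-N+1}.
\]
\end{theorem}

At level $k$, mechanism $i$ spends about $\Lambda_k\eps_i$ of its charge on its own output. The remainder determines how much less likely level $k-1$ may be than level $k$. Since the remainder depends on $i$, each mechanism gets its own weights on the levels below $N$. We implement these weights by rejection, and we make the rejection step rare so that it leaks little.

Formally, take $\nu=1$ and $\mu=\ln(4/\beta)/p$. Put $\bar c_i=\Phi_N(x_i/\lambda,b)+1/\lambda$, and define
\[
\sigma_{i,N}=1,\qquad\sigma_{i,k-1}=\sigma_{i,k}^\kappa\exp(\Lambda_kx_i/\lambda-\bar c_i)\quad(k=N,\dots,0).
\]
Let $\zeta=1/(2\alpha^2d\mu)$, $\gamma=\ln(1/\zeta)/(n-N+1)$ and $Z=\sum_{k=N}^ne^{\gamma(k-n)}\ge1$. The weights in Algorithm~\ref{alg:main} are
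\[
\pi_{i,k}=\zeta\sigma_{i,k}/Z\quad(-1\le k<N),\qquad\pi_{i,k}=\pi_k=e^{\gamma(k-n)}/Z\quad(N\le k\le n).
\]

\begin{algorithm}[ht]
\caption{Tuning with Mechanism-Specific Level Weights}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Dataset $D$.
\STATE Draw at most one pair: $(i,-1)$ with probability $\alpha\mu\pi_{i,-1}$, and $(i,k)$ with probability $\pi_{i,k}$ for $0\le k<N$
\IF{$(i,-1)$ was drawn}
\RETURN $(\cM_i(D),i)$ \hfill\COMMENT{blind pick}
\ENDIF
\IF{$(i,k)$ with $k\ge0$ was drawn}
\STATE Hold a contest at level $k$, and \textbf{return} its winner if it comes from $\cM_i$
\ENDIF
\STATE Draw $k\in\{N,\dots,n\}$ with probability $\pi_k$ \hfill\COMMENT{final contest}
\RETURN the winner of a fresh contest at level $k$, or $\perp$ if nothing was run
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Each step of the recursion multiplies $\sigma_{i,k}$ by at most $e^{-1/\lambda}$, so $\sum_{k=0}^{N-1}\sigma_{i,k}\le\lambda$. Unrolling the recursion and using \eqref{eq:phi} gives
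\[
\sigma_{i,-1}=\exp\big(-B_N(\bar c_i,x_i/\lambda)\big)\le\beta .
\]
Thus the first line draws a pair with probability at most $d\zeta(\alpha\mu+\lambda)\le1/\alpha$, and the algorithm is well defined. A blind pick has probability at most $d\alpha\mu\zeta\beta\le\beta/2$. There are at most two contests, and each misses an attainable $o^*$ with probability at most $\beta/4$. So the algorithm is a tuner.

We turn to privacy. On every dataset, the final contest is reached with probability in $[1/\kappa,1]$. It runs nothing with a data-independent probability of at most $e^{-\mu}$. Hence $R(\cA(\perp),\cA'(\perp))\le e^{1-\mu}\le1/2$.

Fix $i$, and let $w$ be as in Lemma~\ref{lem:weights} with $h_k=\pi_{i,k}\mu_{i,k}$. Then $\cA(o,i)\le\cQ_i(o)w$ and $\cA'(o,i)\ge\cQ'_i(o)w'/\kappa$. We have $R(\sigma_{i,k},\sigma_{i,k-1})=e^{\lambda\bar c_i-\Lambda_kx_i}$ and $\pi_N=\zeta e^\gamma/Z$. Together with \eqref{eq:ladder}, these give
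\[
R(h_k,h_{k-1})=
\begin{cases}
(\zeta/Z)\,e^{\lambda\bar c_i-y_i}&0\le k<N,\\
\pi_N\,e^{\lambda\gamma+\lambda\bar c_i-y_i}&k=N,\\
\pi_k\,e^{\lambda\gamma+\Lambda_kx_i-y_i}&N<k\le n.
\end{cases}
\]
Let $c_i^*=\max\{\bar c_i,\Lambda_nx_i/\lambda\}+\gamma$. Note that $\alpha h_{-1}\le1\le e^{\lambda c_i^*-y_i}$ and $e^{\lambda\eps_i-y_i}=1/d$. Lemma~\ref{lem:weights} now gives
\[
\sum_oR(\cA(o,i),\cA'(o,i))\le\frac{e^2(2+N\zeta)}{d}\,e^{\lambda c_i^*}\le\frac{1}{2d}\,e^{\lambda c_i^*+5\kappa^N},
\]
where the last step uses $N\zeta\le N/\lambda\le\kappa^N$.

Finally, $\hat\eps_i\ge(x_i+6)/\lambda$ and $E\ge\ln(1/\zeta)$. Both $\Phi_N(\eps,b)$ and $\Lambda_n\eps$ have slope at least $\kappa^N$ in $\eps$, so $c_i\ge c_i^*+5\kappa^N/\lambda$. Each mechanism therefore contributes at most $1/(2d)$ to the ex-post RDP sum, and the total is at most $1$.
\end{proof}

\section{Lower Bounds}

An \emph{instance} specifies a finitely supported output distribution $\cQ_i$ for each mechanism. The output law of a black-box algorithm depends only on the instance. Two instances are \emph{adjacent} if $R(\cQ_i,\cQ'_i)$ and $R(\cQ'_i,\cQ_i)$ are at most $e^{\lambda\eps_i}$ for all $i$. Such a pair arises from RDP mechanisms that sample from $\cQ_i$ or $\cQ'_i$ according to whether a fixed record is present. So, on adjacent instances,
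\begin{equation}\label{eq:priv}
R(\cA(o,i),\cA'(o,i))\le e^{\lambda c_i},\qquad R(\cA(\perp),\cA'(\perp))\le e^{\lambda c_\perp}.
\end{equation}

\subsection{Reduction to Comparisons}

We may assume that the algorithm first draws a table of $T_i$ runs of each $\cM_i$. The \emph{pattern} of the table records which entries are zero and how the other entries are ordered, with ties broken uniformly at random. An algorithm is \emph{ordinal} if it chooses an entry of the table, or $\perp$, using only the pattern.

\begin{lemma}\label{lem:ramsey}
For every tuner or threshold tuner, there is an ordinal algorithm with the same $T_i$ that satisfies \eqref{eq:priv} on all adjacent instances and has the same utility guarantee on all instances. In the threshold case, its threshold is $1$.
\end{lemma}
\begin{proof}
Let $V$ be the set of positive integers, or of integers at least $o^*$ in the threshold case. A table with distinct nonzero entries is determined by its pattern and its set of nonzero values. Fix an integer $S$. Color each subset of $V$ of size at most $\sum_iT_i$ by the algorithm's choice probabilities on all such tables with that set of values, rounded to multiples of $1/S$. There are finitely many colors. By Ramsey's theorem, there is an infinite $H_S\subseteq V$ on which the color depends only on the size of the subset.

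On tables with distinct nonzero entries from $H_S$, the choice probabilities are therefore within $1/S$ of those of an ordinal algorithm. Pass to a subsequence $S\to\infty$ along which these ordinal algorithms converge. We show that the limit has the required properties.

Given an instance, keep the value $0$, and replace each value $o\ge1$ by a uniform element of the $o$th group of $S$ consecutive elements of $H_S$. This preserves adjacency. Run the original algorithm and map its answer back to the group index. The result has the utility guarantee, and it satisfies \eqref{eq:priv} by subadditivity of $R$. As $S\to\infty$, the probability of a repeated nonzero entry vanishes, and the order within each group is uniform. Hence the output law converges to that of the limiting ordinal algorithm. Utility passes to the limit, and so does \eqref{eq:priv}, by lower semicontinuity.
\end{proof}

From now on the algorithm is ordinal. Let $\xi_i=\max\{0,\lambda\eps_i-\ln4\}$. When $\xi_i>0$, call $(q,q')$ a \emph{step for $i$} if $0<q\le q'\le1/2$ and $R(q',q)\le e^{\xi_i}$. Define
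\[
\theta_{i,k}=\exp\big(\xi_i-\kappa^k(\xi_i+\ln2)\big)\quad(k\ge0),\qquad\theta_{i,-1}=\theta_{i,0}=1/2 .
\]
By \eqref{eq:ladder} applied to $1/\theta_{i,k}$, each pair $(\theta_{i,k},\theta_{i,k-1})$ is a step for $i$. The next lemma says that a step leaves part of the allowance $e^{\lambda\eps_i}=4e^{\xi_i}$ unused.

\begin{lemma}\label{lem:ber}
If $(q,q')$ is a step for $i$, then $R(\Ber(q'),\Ber(q))$ and $R(\Ber(q),\Ber(q'))$ are less than $3e^{\xi_i}$.
\end{lemma}
\begin{proof}
The first quantity is at most $e^{\xi_i}+1$. The second is at most $((1-q)/(1-q'))^\lambda$, whose logarithm is at most
\[
2\lambda(q'-q)\le2q'\lambda\ln(q'/q)\le2q'\big(\xi_i+\ln(1/q')\big)\le\xi_i+2/e<\xi_i+\ln3.\qedhere
\]
\end{proof}

\subsection{The Hard Instances}

Our instances have a \emph{challenger} $j$ and an \emph{incumbent} $i\ne j$, either of which may be absent. The challenger outputs $2$ with probability $\theta$, and $0$ otherwise. The incumbent always outputs $1$. All other mechanisms output $0$.

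We realize the tie-breaking by giving each nonzero run an independent uniform \emph{position} $t\in[0,1]$, with smaller positions preferred. Let $w(t,\theta)$ be the density in $t$ of returning a run with value $1$ and position $t$. Let $v(t,\theta)$ be the same density for value $2$, and put $m(\theta)=\int_0^1v(t,\theta)\,dt$. Given that a particular run has position $t$, the probability of each pattern is a polynomial in $t$. So $w$ and $v$ are continuous in $t$.

We can cut $[0,1]$ into intervals and make each interval a separate output value. This produces a new instance with the same distribution of patterns, so the algorithm cannot see where the cuts are. We use this freedom to hide a rare output that takes up the unused allowance.

\begin{lemma}\label{lem:spike}
\begin{enumerate}
\item[(a)] If $\xi_j>0$, then for every $N\ge0$,
\[
\lambda c_j\ge\Lambda_N(\xi_j+\ln2)+\alpha\ln m(\theta_{j,N}).
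\]
\item[(b)] Let $(t,t')$ be a step for $i$. If $\theta=\theta'$, or if $(\theta,\theta')$ is a step for $j$, then
\[
R\big(w(t,\theta),w(t',\theta')\big)\le e^{\lambda c_i-\xi_i}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We start with (b). For small $\delta>0$, define $\delta'\le\delta$ by $R(\delta,\delta')=e^{\xi_i}$. In the instance with parameter $\theta$, cut the incumbent's positions at $t$ and $t+\delta$. In the instance with parameter $\theta'$, cut them at $t'$ and $t'+\delta'$. In both instances the incumbent now has the same three output values.

The middle value contributes $e^{\xi_i}$ to $R(\cQ_i,\cQ'_i)$, and at most $\delta$ to $R(\cQ'_i,\cQ_i)$. As $\delta\to0$, the contributions of the other two values converge to the quantities in Lemma~\ref{lem:ber}. That lemma also covers the challenger. So the instances are adjacent for small $\delta$.

The algorithm returns the middle value with probabilities $\delta(w(t,\theta)+o(1))$ and $\delta'(w(t',\theta')+o(1))$. Apply \eqref{eq:priv}, factor out $R(\delta,\delta')$, and let $\delta\to0$.

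For (a), let $(\theta,\theta')=(\theta_{j,N},\theta_{j,N-1})$ and $R(\delta,\delta')=e^{\xi_j}$. Fix $t\in(0,1)$. Cut the challenger's positions at $t$ and $t+\delta/\theta$ in the first instance, and at $t$ and $t+\delta'/\theta'$ in the second. By homogeneity of $R$, the contributions of its values other than the middle one again converge to the quantities in Lemma~\ref{lem:ber}. The same argument gives
\[
R\big(v(t,\theta)/\theta,\ v(t,\theta')/\theta'\big)\le e^{\lambda c_j-\xi_j}.
\]
Integrating over $t$, and using convexity and $m(\theta')\le1$, we get $m(\theta)^\alpha R(1/\theta,1/\theta')\le e^{\lambda c_j-\xi_j}$. By \eqref{eq:ladder}, $\ln R(1/\theta,1/\theta')=\Lambda_N(\xi_j+\ln2)-\xi_j$.
\end{proof}

\subsection{Known Threshold}

\begin{theorem}[Threshold lower bound]\label{thm:thr-lower}
Consider a threshold tuner with $c_\perp=\eps'$. Let $N\ge0$ be any integer such that
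\[
g:=\exp\big(\lambda\eps'-(\lambda\eps'+b)\kappa^{-N}\big)<1 .
\]
Then every $j$ with $\lambda\eps_j>\ln4$ satisfies
\[
c_j\ge\Lambda_N\Big(\eps_j-\frac{\ln2}{\lambda}\Big)+\kappa\ln(1-g),\qquad
T_j\ge(1-g)\,e^{(\kappa^N-1)(\lambda\eps_j-\ln4)}.
\]
\end{theorem}
\begin{proof}
Use challenger $j$ and no incumbent. Then $\perp$ has probability $1-m(\theta)$, which is at most $\beta$ at $\theta_{j,0}=1/2$. The instances with parameters $\theta_{j,k}$ and $\theta_{j,k-1}$ are adjacent by Lemma~\ref{lem:ber}. So \eqref{eq:priv} and \eqref{eq:chain} give $1-m(\theta_{j,N})\le g$. The first bound now follows from Lemma~\ref{lem:spike}(a). The second follows from $m(\theta)\le T_j\theta$.
\end{proof}

For $\alpha=11$, $\eps'=0.01$, $\beta=10^{-3}$ and $\eps_j=1$, take $N=40$. Then $\Lambda_N>86.4$ and $1-g>0.053$, which gives the bound $c_j>77$ quoted in the introduction.

\begin{corollary}[Optimal multiplier]\label{cor:threshold}
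Fix $\alpha,\beta,p,d$ and $\eps'>0$, and suppose that $\kappa^N<1+b/(\lambda\eps')<\kappa^{N+1}$ for an integer $N\ge0$. Every threshold tuner with $c_\perp=\eps'$ has, for all $i$,
\[
c_i\ge\Lambda_N\eps_i-O(1),\qquad\ln T_i\ge\lambda(\kappa^N-1)\eps_i-O(1).
\]
One threshold tuner attains all these bounds up to $O(1)$. The constants do not depend on the budgets. If $\eps'<b$, then $\Lambda_N>2$.
\end{corollary}
\begin{proof}
The two assumed inequalities are the hypotheses of Theorems~\ref{thm:thr-lower} and~\ref{thm:thr-upper}. When $\lambda\eps_i\le\ln4$, the lower bounds follow from $c_i\ge0$ and $T_i\ge1$. If $\eps'<b$, then $N\ge1$, and $\Lambda_N\ge1+\kappa$.
\end{proof}

\subsection{Unknown Threshold}

\begin{theorem}[General lower bound]\label{thm:lower}
Let $L=\ln(20\alpha^2)$, and suppose that $b\ge L$. For every tuner, whatever its charge $c_\perp$, there is an integer $N\ge0$ such that
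\[
c_i\ge\Phi_N(\xi_i/\lambda,\ b-L)-L/\lambda\qquad\text{for all }i,
\]
where $\xi_i=\max\{0,\lambda\eps_i-\ln4\}$.
\end{theorem}

The role of $\perp$ is now played by an incumbent. Write
\[
B^i_k=B_k(c_i+L/\lambda,\ \xi_i/\lambda),\qquad N_i=\inf\{k\ge0:B^i_k\ge b-L\}.
\]
Informally, $N_i$ steps are too few for the probability of returning $\cM_i$ to climb from $\beta$ to a constant. The mechanism with the largest $N_i$ will force all the others to be returned at that depth.

\begin{lemma}\label{lem:incumbent}
Suppose that $b\ge L$. Then every $N_i$ is finite. If $N=N_i\ge1$, then for incumbent $i$ and any challenger $j\ne i$ with $\xi_j>0$, we have $m(\theta_{j,N})\ge1-1/(2\alpha)$.
\end{lemma}
\begin{proof}
Since $p\le1/4$, the utility guarantee gives, for every $\theta$,
\begin{equation}\label{eq:util}
\int_{1/4}^1w(t,\theta)\,dt\le\beta,\qquad\int_0^1w(t,1/2)\,dt\le\beta,\qquad m(\theta)+\int_0^1w(t,\theta)\,dt\ge1-\beta .
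\end{equation}
For the first of these, cut the incumbent's positions at $1/4$. Also, $B^i_k=B_k(c_i,\xi_i/\lambda)+L(\kappa^{k+1}-1)$, so
\begin{equation}\label{eq:deficit}
\kappa^{-k-1}\big(B_k(c_i,\xi_i/\lambda)-b\big)<-L\qquad\text{for }0\le k<N_i .
\end{equation}

Suppose first that $\xi_i=0$. Then $B^i_k\to\infty$, so $N_i$ is finite. Apply \eqref{eq:priv} and \eqref{eq:chain} to the output $(1,i)$ along $\theta_{j,0},\dots,\theta_{j,N}$. At $\theta_{j,N}$, its probability is at most $\exp(\kappa^{-N}(B_{N-1}(c_i,0)-b))\le e^{-L}$. Hence $m(\theta_{j,N})\ge1-2e^{-L}$, which suffices.

Now let $\xi_i>0$. Put $z=\lambda c_i-\xi_i$ and $\varphi(t)=e^{\xi_i/\alpha}t^{1/\kappa}$. The map $\varphi$ is increasing, $\varphi(t)\ge t$ on $[0,1]$, and $\varphi(\theta_{i,k+1})=\theta_{i,k}$ for $k\ge0$. A pair $(t,t')$ is a step for $i$ whenever $0<t\le t'\le\min\{\varphi(t),1/2\}$. We bound $\int w$ on two ranges of positions.

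\emph{Positions that reach $1/2$ in few steps.}
Fix $\theta$. By \eqref{eq:util}, some $t^*\in[1/4,1/2]$ has $w(t^*,\theta)\le4\beta$. Let $I_k=[\theta_{i,k+1},\theta_{i,k}]\cap(0,1/4]$. From any $t\in I_k$, the points $\min\{t^*,\varphi^l(t)\}$, for $l=0,\dots,k+1$, lead to $t^*$ in $k+1$ steps. By Lemma~\ref{lem:spike}(b) and \eqref{eq:chain},
\[
\int_{I_k}w(t,\theta)\,dt\le W_k:=\theta_{i,k}\,e^{z(1-\kappa^{-k-1})}(4\beta)^{\kappa^{-k-1}}.
\]
Substituting the definitions gives
\[
\ln W_k=\kappa^{-k-1}\big(B_k(c_i,\xi_i/\lambda)-b+\ln4\big)-\kappa^k\ln2 .
\]
So \eqref{eq:deficit} yields $W_k\le2^{-\kappa^k}/(5\alpha^2)$ for $k<N_i$. Since $\kappa^k\ge1+k/\lambda$, we have $\sum_{k\ge0}2^{-\kappa^k}\le\frac12(1+\lambda/\ln2)\le\alpha$. Therefore
\begin{equation}\label{eq:shells}
\sum_{k<N_i}W_k\le\frac1{5\alpha}.
\end{equation}
If $N_i$ were infinite, these sets $I_k$ would cover $(0,1/4]$. With no challenger, \eqref{eq:util} would then give $1-\beta\le\beta+1/(5\alpha)$, which is false. So $N_i$ is finite.

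\emph{The remaining positions.}
For $t\le\theta_{i,N}$, we move the incumbent and the challenger together for $N$ steps. Let $s=\kappa^N$ and $\psi(t)=\varphi^N(t)=e^{\xi_i(1-1/s)}t^{1/s}$. Lemma~\ref{lem:spike}(b) and \eqref{eq:chain} give
\[
w(t,\theta_{j,N})\le e^{z(1-1/s)}\,w(\psi(t),1/2)^{1/s}.
\]
The map $\psi$ sends $(0,\theta_{i,N}]$ onto $(0,1/2]$, with derivative $\psi(t)/(st)\ge1/(2s\theta_{i,N})$. By \eqref{eq:util}, the average of $w(\psi(t),1/2)$ over $t\in(0,\theta_{i,N}]$ is thus at most $2s\beta$. Jensen's inequality and $s^{1/s}\le2$ give
\begin{equation}\label{eq:tail}
\int_0^{\theta_{i,N}}w(t,\theta_{j,N})\,dt\le\theta_{i,N}\,e^{z(1-1/s)}(2s\beta)^{1/s}\le2W_{N-1}\le\frac1{5\alpha^2}.
\end{equation}
Combining \eqref{eq:util}, \eqref{eq:shells} and \eqref{eq:tail} with $\beta\le1/(20\alpha^2)$, we conclude that
\[
m(\theta_{j,N})\ge1-2\beta-\frac1{5\alpha}-\frac1{5\alpha^2}\ge1-\frac1{2\alpha}.\qedhere
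\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $N=N_i$ be the largest of $N_1,\dots,N_d$. We first show that
\begin{equation}\label{eq:first}
\lambda c_j+L\ge\Lambda_N\xi_j\qquad\text{for all }j .
\end{equation}
If $N=0$, this follows from $B^j_0\ge b-L\ge0$. Let $N\ge1$. For $j=i$, it follows from $B^i_N>B^i_{N-1}$. If $\xi_j=0$, it is trivial. For any other $j$, Lemma~\ref{lem:incumbent} gives $m(\theta_{j,N})^\alpha\ge1/2$, and Lemma~\ref{lem:spike}(a) then gives $\lambda c_j\ge\Lambda_N\xi_j$.

By \eqref{eq:first}, every term in the sum defining $B^j_N$ is nonnegative. Hence $B^j_N\ge B^j_{N_j}\ge b-L$ for all $j$. The theorem follows from \eqref{eq:phi}.
\end{proof}

\section{The Set of Achievable Charges}

Theorems~\ref{thm:upper} and~\ref{thm:lower} match once their logarithmic terms are negligible.

\begin{theorem}[Achievable charges]\label{thm:frontier}
Let $\eta\in(0,1/2]$. Suppose that $b\ge E/\eta$, and that $\lambda\eps_i\ge E/\eta^2$ for all $i$.
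\begin{enumerate}
\item[(a)] For every $N\ge0$, some tuner has $c_\perp=0$ and $c_i\le(1+4\eta)\,\Phi_N(\eps_i,b)$ for all $i$.
\item[(b)] For every tuner, some $N\ge0$ satisfies $c_i\ge(1-2\eta)\,\Phi_N(\eps_i,b)$ for all $i$.
\end{enumerate}
\end{theorem}
\begin{proof}
We use that $\Phi_N$ is monotone, homogeneous and at least $\eps$.

For (a), apply Theorem~\ref{thm:upper}, where $\hat\eps_i\le(1+\eta)\eps_i$. If $N=0$, take $n=0$. The additive term is then $E\le\eta b\le\eta\Phi_0(\eps_i,b)$, since $\Phi_0(\eps,b)=\eps+b$. If $N\ge1$, take $n=N+\lfloor\eta\lambda\rfloor$. Then $\Lambda_n\le e^\eta\Lambda_N$, and the additive term is at most $E/(\eta\lambda)\le\eta\eps_i$. In both cases, the total factor is at most $e^\eta(1+\eta)+\eta\le1+4\eta$.

For (b), note that $L\le E$. Theorem~\ref{thm:lower} gives $c_i\ge\Phi_N((1-\eta)\eps_i,(1-\eta)b)-\eta\eps_i$.
\end{proof}

\begin{corollary}[Large orders]
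Fix $d$, $p$, positive budgets and $r>0$. Let $\beta=e^{-r\alpha}$ and $\alpha\to\infty$. A finite vector $(c_1,\dots,c_d)$ is a limit of charges of tuners if and only if \eqref{eq:limit} holds for some $s>1$.
\end{corollary}
\begin{proof}
Here $E=O(\ln\alpha)$, so Theorem~\ref{thm:frontier} applies with $\eta\to0$. Put $s=\kappa^{N+1}$. Since $\Phi_N(\eps_i,b)\ge\max\{s\eps_i/\kappa,\ r/(s-1)\}$, bounded charges confine $s$ to a compact subset of $(1,\infty)$. On such a set, $\Phi_N(\eps_i,b)$ converges uniformly to the right side of \eqref{eq:limit}. Passing to a subsequence along which $s$ converges proves necessity. Conversely, every $s>1$ is a limit of numbers $\kappa^{N+1}$, and charges can always be increased.
\end{proof}

\section{Conclusion and Open Problems}

The slack parameters in the RDP bound of~\cite{GKK25} can be removed, and a winner need not pay for the budgets of the losers. What does not carry over from pure DP is that confidence is free. At a single R\'enyi order, a small failure probability and a small charge for one outcome together raise the multiplier for the expensive mechanisms.

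Three questions remain. First, our hard instances are only guaranteed to be private at the order $\alpha$. The lower bounds therefore do not apply to a tuner that knows a whole RDP curve, and they do not settle the zCDP question of~\cite{GKK25}. What are the optimal charges for a given curve? Second, with an unknown threshold our bounds need not match when $\ln(1/\beta)$ or some $(\alpha-1)\eps_i$ is $O(E)$, and the exact dependence on $d$ and $p$ there is open. Third, can charges that depend on more than the winner's index be smaller on average?

\end{document}
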